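# The Smallest RTT Sets the Buffer Size in a Fluid Model of Drop-Tail TCP Reno

Claude

*Autonomous unpublished manuscript*

## Abstract

Rules for sizing router buffers are written in terms of the bandwidth-delay product (BDP), the link capacity $C$ times the round-trip time (RTT). The flows on a real link have many RTTs. Existing rules average them, and take the amount of loss synchronization as an input. This paper asks which RTT belongs in the rule when the RTTs themselves decide how many flows lose a packet.

We use a fluid model of long-lived flows with large windows at a drop-tail queue. An overflow lasts until the first sender reacts, and it hits the flows whose window increases, which have independent random phases, fall in that time. In this model the answer is the *smallest* RTT. For any number of TCP Reno flows with any RTTs, the buffer needed to keep the link full for all but a fraction $\delta$ of the time lies between $1-4\delta$ and $4/\delta$ times $C\cdot \mathrm{RTT}_{\min}$. No fairness assumption is needed.

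If $n$ hosts are spread uniformly over a disc around the router, with RTT proportional to distance, the requirement is $\Theta(\mathrm{BDP}/\sqrt n)$. The exponent comes from the dimension of the plane: in dimension $d$ the requirement is $\Theta(\mathrm{BDP}/n^{1/d})$. Finally, for algorithms which add $\alpha$ packets per RTT and multiply their windows by $\beta$ on a loss, we find a threshold. A bounded number of nearby flows caps the buffer requirement if $\alpha(1-\beta)<1$, and no fixed number does if $\alpha(1-\beta)>1$.

## 1 Introduction

A router's buffer keeps a congested link busy while senders back off. It has to hold roughly as many packets as the senders withdraw after a loss, and anything more adds delay. The rules for estimating this amount cover two cases.

**Case 1: Every flow sees each loss.** TCP Reno flows with a common RTT then need a buffer of one BDP [1, 2]. When the RTTs differ, Dhamdhere, Jiang and Dovrolis [3] compute the BDP from their harmonic mean.

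**Case 2: Few flows see each loss.** Appenzeller, Keslassy and McKeown [4] show that $\mathrm{BDP}/\sqrt n$ is enough for $n$ flows with independent windows. Spang, Arslan and McKeown [5] reach the same order for flows with equal RTTs, assuming that the windows are almost fair and that about $\sqrt n$ flows back off together.

Both cases fix the amount of synchronization in advance. Spang et al. leave its causes open, and they expect, without proof, that differences in RTT reduce it.

We start from the observation that a drop-tail queue keeps dropping until some sender slows down, and the nearest senders slow down first. Their RTT determines how long the overflow lasts, and so how many distant flows it hits. This suggests a question: *can a few nearby flows, or even one, set the buffer size for all the others?* We show that they can, in a large-window fluid model where losses follow randomly phased window increases.

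Section 2 describes the model and its limits. In Section 3, we prove that Reno's buffer requirement is proportional to the smallest RTT, whatever the other RTTs are. In Section 4, we place the hosts in the plane and obtain the square root of $n$ rule. We also obtain the order $\sqrt n$ for the number of flows seeing each loss, which is a hypothesis in [5]. In Section 5, we consider other additive-increase, multiplicative-decrease (AIMD) algorithms. Sections 6 to 8 give recommendations, related work and conclusions. All results are theorems about the model, and we report no experiments.

**Contributions:** Within this model, the main contributions are:

1. A minimum-RTT rule for Reno. For a fixed tolerance $0<\delta<1/4$, the upper and lower bounds match up to a constant for every $n$ and every set of RTTs.
2. A proof that the tolerance matters: never underutilizing the link requires the *largest* RTT.
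3. A derivation of the square root of $n$ rule from the geometry of the hosts.
4. A threshold at $\alpha(1-\beta)=1$ which decides whether nearby flows can protect the link.

| Buffer size | Assumptions | Citation |
|---|---|---|
| $\mathrm{BDP}$ | One Reno flow | [1, 2] |
| $C\cdot$ harmonic mean RTT | Reno, all flows see each loss | [3] |
| $\Theta(\mathrm{BDP}/\sqrt n)$ | Reno, independent windows | [4] |
| $O(\mathrm{BDP}/\sqrt n)$ | Equal RTTs, almost fair flows, about $\sqrt n$ see each loss | [5] |
| $\Theta(C\cdot\mathrm{RTT}_{\min})$ | Reno, any RTTs | **Corollary 4** |
| $C\cdot\mathrm{RTT}_{\max}$ | Reno, any RTTs, $\delta=0$ | **Theorem 5** |
| $\Theta(\mathrm{BDP}/n^{1/d})$ | Reno, hosts uniform in a $d$-dimensional ball | **Theorem 6** |
| $O(C\cdot k\text{th smallest RTT})$ | $\alpha(1-\beta)<1$, $k$ of order $\delta^{-2}$ | **Theorem 7** |
| $\Omega(\mathrm{BDP}/n^{a})$, some $a<1/2$ | $\alpha(1-\beta)>1$, hosts uniform in a disc | **Theorem 8** |

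*Table 1. Required buffer sizes. The new results are in bold. They use the model of Section 2 and, except for Theorem 5, a fixed small tolerance $\delta>0$.*

## 2 Technical Preliminaries

### 2.1 The model

There are $n$ long-lived flows sharing a link of capacity $C$ with a drop-tail buffer of size $B\ge0$. Their propagation RTTs are $0<r_1\le\dots\le r_n$. We write

$$\mathrm{BDP}_i=Cr_i,\qquad b=B/C,\qquad R_i=r_i+b,\qquad A=\sum_i r_i^{-2}.$$

Thus $R_i$ is the RTT of flow $i$ when the buffer is full. Flow $i$ has window $w_i$. It adds $\alpha>0$ packets per RTT, and multiplies its window by $\beta\in(0,1)$ after a loss. Let $\gamma=1-\beta$. Reno has $\alpha=1$ and $\beta=\gamma=1/2$.

**Assumption 1 (Queue).** The queueing delay $q(t)$ is the smallest $q\ge0$ with $\sum_i w_i(t)/(r_i+q)\le C$. Between congestion events, $w_i'(t)=\alpha/(r_i+q(t))$. A congestion event occurs when $\sum_i w_i/R_i$ reaches $C$.

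With equal RTTs, the queue length $Cq$ is the excess of the aggregate window over the BDP, as in [5]. The link utilization is $\mu(t)=\min\big(1,\sum_i w_i(t)/(Cr_i)\big)$.

While the buffer is full, an ACK-clocked sender replaces each departing packet with a new one. It overflows the buffer when it increases its window and sends an extra packet [6]. Flow $i$ does so once every $R_i/\alpha$ seconds, and it reacts to the loss one RTT later.

**Assumption 2 (Overflow).** At each congestion event, draw $U_i$ uniformly from $[0,R_i/\alpha]$, independently across flows and of the past. The overflow lasts for

$$\tau=\min_i\,(U_i+R_i).$$

Flow $i$ is *hit* if $U_i\le\tau$, in which case its window is multiplied by $\beta$. On the time scale of window growth, the event is instantaneous.

Here $U_i$ is the time until the next window increase of flow $i$, and $\tau$ is the time of the first reaction. Always $\tau\ge R_1$. Assumptions 1 and 2 apply unless we say otherwise.

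Number the events $\ell=0,1,\dots$, starting from arbitrary nonnegative windows with $\sum_i w_i/R_i=C$. Let $w_i^\ell$ be the window just before event $\ell$, and let $\xi_i^\ell\in\{0,1\}$ indicate a hit. Let $T_\ell$ be the time from event $\ell$ to the next event, and let $I_\ell$ be the part of that time with $\mu(t)<1$.

**Definition.** Let $\mathcal T_N=\mathbb E\sum_{\ell<N}T_\ell$ and $\mathcal I_N=\mathbb E\sum_{\ell<N}I_\ell$. The *idle fraction* and the *required buffer* at tolerance $\delta$ are

$$\mathrm{idle}(B)=\limsup_{N\to\infty}\frac{\mathcal I_N}{\mathcal T_N},\qquad B_\delta=\inf\{B:\mathrm{idle}(B)\le\delta\}.$$

In a stationary regime, $\mathrm{idle}(B)$ is $\mathbb P(\mu(t)<1)$. Our lower bounds also hold for the lim inf.

Every result below rests on the following identity.

**Lemma 1.** *We have $\mathcal T_N\to\infty$, and $I_\ell=Z_\ell^+/(\alpha A)$, where*

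$$Z_\ell=\sum_i\frac{w_i^\ell}{r_i}\left(\gamma\,\xi_i^\ell-\frac b{R_i}\right).$$

*Proof.* Let $Y=\sum_i w_i/r_i$, so that $\mu<1$ exactly when $Y<C$. Since $C=\sum_i w_i^\ell/R_i$, the value of $C-Y$ just after event $\ell$ is $Z_\ell$. Between events $Y$ increases. While $Y<C$ the queue is empty, so $Y'=\alpha A$, and no event can occur. This gives the formula for $I_\ell$.

Each flow is hit with probability at least $p=\min_i\mathbb P(U_i\le R_1)>0$. An event therefore lowers $\sum_i w_i/R_i$ by at least $\gamma pC$ in expectation. This sum grows at rate at most $\alpha A$, so $\mathbb E\,T_\ell\ge\gamma pC/(\alpha A)$. ∎

### 2.2 Where the model does not apply

**Small windows.** We ignore window growth during an event. For fixed RTTs and fixed $b$, that growth is a number of packets which does not depend on $C$, while the windows scale with $C$. The model is meant for this large-window regime, and we prove no error bound for finite $C$. We also ignore the queue's transients within a few RTTs of an event [7].

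**Other drop patterns.** Phases can lock instead of being random [8], and bursts can concentrate drops on a few flows. With equal RTTs our Reno model is fully synchronized. It therefore does not describe the testbed of [5], where bursty flows with equal RTTs synchronized much less.

One of our upper bounds (Theorem 7) holds under a weaker form of Assumption 2.

**Assumption 3 (Relaxed overflow).** There are constants $\lambda\ge\lambda_0>0$ and an integer $1\le m\le n$ with the following property. Given the past, the $U_i\ge0$ are independent, $U_i$ has density at most $\lambda/R_i$, and $\mathbb P(U_i>t)\le e^{-\lambda_0t/R_i}$. The duration $\tau$ is any random time between the smallest and the $m$th smallest of the $U_i+R_i$. Hits are as in Assumption 2.

Assumption 2 is a special case with $\lambda=\lambda_0=\alpha$ and $m=1$. Lemma 1 still holds, with $p=1-e^{-\lambda_0R_1/R_n}$. The relaxed form allows Poisson losses, a bounded dependence of losses on the windows, and overflows which take several reactions to clear. It does not cover drops exactly proportional to sending rates, since those rates can be arbitrarily uneven.

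## 3 Sizing buffers for Reno flows with different RTTs

We first give the intuition. An overflow of length $\tau$ hits flow $i$ with probability about $\tau/R_i$. If the flow sends at rate $x_i$, a hit removes $x_iR_i/2$ packets. The RTT cancels, so about $C\tau/2$ packets are removed in total. The overflow lasts about $r_1+B/C$. The buffer covers the removal when $B\ge(Cr_1+B)/2$, that is, when $B\ge Cr_1$.

This calculation ignores fluctuations. A distant flow is rarely hit, so it can build a large window and then release it all at once. The main work is to control these fluctuations uniformly over all sets of RTTs.

### 3.1 The smallest RTT is enough

**Theorem 2.** *Consider $n$ Reno flows with any RTTs, and let $B\ge\mathrm{BDP}_1$. Then*

$$\mathrm{idle}(B)\le\frac4{\sqrt H},\qquad\text{where}\quad H=\sum_{i:\ \mathrm{BDP}_i\le B}\left(\frac B{\mathrm{BDP}_i}\right)^2.$$

*In particular, $\mathrm{idle}(B)\le4\,\mathrm{BDP}_1/B$, and $\mathrm{idle}(B)\le4/\sqrt k$ whenever $B\ge\mathrm{BDP}_k$.*

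*Proof.* See Appendix A. ∎

The sum $H$ counts only the flows for which the buffer would be large enough if they were alone on the link. The other flows do not appear in the bound, even if they carry nearly all of the traffic.

### 3.2 The smallest RTT is necessary

**Theorem 3.** *Consider $n$ Reno flows with any RTTs, and let $B<\mathrm{BDP}_1$. Then*

$$\mathrm{idle}(B)\ge\frac14\left(1-\frac B{\mathrm{BDP}_1}\right).$$

*Proof.* See Appendix B. ∎

Together, the two theorems give our main result.

**Corollary 4 (Minimum-RTT rule).** *For $n$ Reno flows with any RTTs, and $0<\delta<1/4$,*

$$(1-4\delta)\,\mathrm{BDP}_1\ \le\ B_\delta\ \le\ \frac4\delta\,\mathrm{BDP}_1.$$

*If $k=\lceil16/\delta^2\rceil\le n$, then also $B_\delta\le\mathrm{BDP}_k$.*

With many flows, the last bound also fixes the constant. Suppose the RTTs are drawn independently from a distribution whose support starts at $r_0>0$. Then $r_1$ and $r_k$ tend to $r_0$ almost surely as $n\to\infty$. Every limit point of $B_\delta/(Cr_0)$ therefore lies in $[1-4\delta,1]$, whatever the rest of the distribution looks like.

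### 3.3 Never idling requires the largest RTT

**Theorem 5.** *Consider $n$ Reno flows. If $B\ge\mathrm{BDP}_n$, then $\mu(t)=1$ at all times. If $B<\mathrm{BDP}_n$, then $\mathrm{idle}(B)>0$. Hence $B_0=\mathrm{BDP}_n$.*

*Proof.* See Appendix C. ∎

In this model, the expectation of [5] that varied RTTs reduce the buffer requirement depends on the tolerance. At any fixed $0<\delta<1/4$, the requirement follows the smallest RTT down. At $\delta=0$, spreading the RTTs about a fixed mean strictly increases it.

## 4 A square root of $n$ rule from geometry

The number of flows does not appear in the minimum-RTT rule. It enters through the RTTs: the more hosts there are, the closer the nearest one is.

Place $n$ hosts independently and uniformly in a $d$-dimensional ball around the router, with RTT proportional to distance. Then the RTTs, before sorting, are independent with

$$\mathbb P(r\le t)=(t/\mathrm{RTT})^d,\qquad0\le t\le\mathrm{RTT}.\tag{1}$$

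Let $\mathrm{BDP}=C\cdot\mathrm{RTT}$.

**Theorem 6.** *Consider $n\ge2$ Reno flows with RTTs drawn from (1), and let $B=K\cdot\mathrm{BDP}/n^{1/d}$ with $0<K\le n^{1/d}$.*

1. *Averaged over the RTTs, $\mathrm{idle}(B)\le5K^{-d/2}$.*
2. *With probability at least $1-(2K)^d$, every buffer of size at most $B$ has idle fraction at least $1/8$.*
3. *If $d>1$, the expected number of flows hit in an event is $\Theta\big((1+K)\,n^{1-1/d}\big)$, with constants depending only on $d$.*

*Hence for fixed $0<\delta<1/8$, $B_\delta=\Theta(\mathrm{BDP}/n^{1/d})$ in probability.*

*Proof.* Choose units with $\mathrm{RTT}=1$.

(1) The number $k$ of flows with $r_i\le b$ is binomial with parameters $n$ and $K^d/n$, so $\mathbb E[1/(k+1)]\le K^{-d}$. By Theorem 2, $\mathrm{idle}(B)^2\le\min(1,16/k)\le17/(k+1)$. Now apply Jensen's inequality.

(2) By a union bound, $r_1>2b$ with probability at least $1-(2K)^d$. On this event, apply Theorem 3.

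(3) Fix a flow before sorting. Let $r$ be its RTT and $U$ its increase time. Among the other flows, let $M$ be the smallest RTT and $\tau'$ the first reaction time. The flow is hit exactly when $U\le\tau'$, and $b+M\le\tau'\le2(b+M)$. Since $U$ is uniform on $[0,r+b]$ and $b\le1$,

$$\frac{b+\mathbb EM}2\ \le\ \mathbb P(\text{hit})\ \le\ 2(b+\mathbb EM)\,\mathbb E\frac1r.$$

Finally, $\mathbb E[1/r]=d/(d-1)$ and $\mathbb EM=\int_0^1(1-t^d)^{n-1}\,dt=\Theta(n^{-1/d})$. ∎

In the plane, a buffer of order $\mathrm{BDP}/\sqrt n$ is both necessary and sufficient, and on average order $\sqrt n$ flows see each loss. The harmonic mean RTT tends to $\mathrm{RTT}/2$ in this setting, so the rule for synchronized flows overestimates the buffer by a factor of order $\sqrt n$.

The usual explanation of the square root is the central limit theorem. The two explanations predict different things away from the plane. Here $d=4$ gives $\mathrm{BDP}/n^{1/4}$. If every path also has a fixed access delay $r_0$, the requirement levels off near $Cr_0$ as $n$ grows.

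## 5 Sizing buffers for other AIMD algorithms

A larger buffer absorbs a larger back-off, but it also delays the first reaction and so lengthens the overflow. By the intuition of Section 3, each extra packet of buffer causes about

$$\kappa=\alpha(1-\beta)$$

extra packets to be withdrawn. Reno has $\kappa=1/2$. The next two theorems show that the behavior changes at $\kappa=1$.

### 5.1 Nearby flows protect the link when $\kappa<1$

**Theorem 7.** *Suppose $\kappa<1$, and let $\theta=\kappa/(1-\kappa)$.*

1. *If $B\ge\theta\,\mathrm{BDP}_k$, then $\mathrm{idle}(B)\le c/\sqrt k$, where $c$ depends only on $\alpha$ and $\beta$.*
2. *If $\alpha\le1$ and $B<\theta\,\mathrm{BDP}_1$, then $\mathrm{idle}(B)\ge(1-\kappa)^2\big(1-B/(\theta\,\mathrm{BDP}_1)\big)$.*

*Under Assumption 3, with $\kappa$ redefined as $\lambda(1-\beta)<1$, part 1 holds with the bound $c\,(1/\sqrt k+m/k)$, where $c$ depends only on $\beta$, $\lambda$ and $\lambda_0$.*

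*Proof.* See Appendices A and B. ∎

For $\alpha=1$ we get $\theta=1/\beta-1$. This is the known single-flow constant [5, 9], now applied to the smallest RTTs on the link. Reno with delayed acknowledgements has $\alpha=1/2$ and $\theta=1/3$.

For hosts in a disc and fixed $k$, $\mathrm{BDP}_k=O(\mathrm{BDP}/\sqrt n)$ in probability. So in that setting every algorithm with $\kappa<1$ obeys a square root of $n$ rule.

### 5.2 Nearby flows do not protect the link when $\kappa>1$

**Theorem 8.** *Suppose $\kappa>1$, and let $\delta_0=(1-1/\kappa)/4$.*

1. *Fix $k$ and $0<r<r'$. Let $k$ flows have RTT $r$ and $n-k$ flows have RTT $r'$. For all large $n$, every $B\le Cr'/\alpha$ has $\mathrm{idle}(B)\ge\delta_0$.*
2. *Let the RTTs be drawn from (1) with $d=2$. There is an $a<1/2$, depending only on $\alpha$ and $\beta$, such that with probability tending to one, every $B\le\mathrm{BDP}/(\alpha n^a)$ has $\mathrm{idle}(B)\ge\delta_0$.*

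*Proof.* See Appendix B. ∎

The single-flow rule depends only on $\beta$, and it favors algorithms which decrease gently. With many RTTs this ranking can reverse. An algorithm with $\alpha=10$ and $\beta=7/8$ needs one seventh of Reno's buffer for a single flow. For hosts in a disc and small fixed $\delta$, it needs more than Reno by a factor polynomial in $n$.

## 6 Recommendations

**For operators.** A buffer sizing experiment should record the smallest RTTs among the long-lived flows bottlenecked at the link. The model makes a prediction which is easy to test: adding such flows with short RTTs should shorten overflows and reduce the swings of the queue. It also warns that a small buffer may depend on those flows. If they move to another link, the requirement can rise although the load and the flow count barely change.

**For algorithm designers.** A gentle decrease does not by itself ensure a small buffer. For AIMD algorithms in this model, the quantity to keep below one is $\alpha(1-\beta)$.

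## 7 Related Work

The BDP rule is due to [1, 2], and the square root of $n$ rule to [4]. The closest result for different RTTs is the harmonic mean rule of [3], which treats partial synchronization through an estimated loss burst length. Our starting point is [5], which states the buffer requirement in terms of fairness and the number of flows that see a loss. We derive that number from a drop mechanism and do not assume fairness. The two sets of assumptions are not comparable, since [5] allows any drop mechanism which meets its hypotheses.

The ingredients of our model are not new. Shenker, Zhang and Clark [6] observed that drop-tail losses follow the window increases of ACK-clocked senders. Baccelli and Hong [10] and Shorten, Wirth and Leith [11] model AIMD by instantaneous events which hit a random set of flows.

Nor is it new that an overflow lasts for the senders' reaction time. Lautenschlaeger [12] uses this to explain why flows with equal RTTs synchronize and need a buffer of order BDP, and remarks that a spread of RTTs limits the effect. That paper assigns drops at random in proportion to rate. Raina and Wischik [13] study synchronization through the instability of many-flow fluid models.

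To our knowledge, the minimum-RTT rule, the geometric derivation of the square root, and the threshold $\alpha(1-\beta)=1$ are new.

## 8 Conclusion

In a large-window model of a drop-tail link, the nearest senders end each overflow, and so they decide how many packets all the senders withdraw. At a fixed tolerance, Reno's required buffer is proportional to the smallest RTT. For hosts in the plane this is the square root of $n$ rule.

Several questions remain. We do not know the best dependence on $\delta$ in Corollary 4. We have not proved the rule for finite windows or for rate-proportional drops, and our results do not cover Cubic or BBR. Measurements of overflow durations on links with a wide range of RTTs would show how much of the effect is present in practice.

## Appendix A: Proofs of the upper bounds

Let $\mathcal F_\ell$ be the history before event $\ell$. It determines $w^\ell$ and $T_0,\dots,T_{\ell-1}$. By Assumption 1,

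$$w_i^{\ell+1}=(1-\gamma\xi_i^\ell)\,w_i^\ell+g_i^\ell,\qquad\frac{\alpha T_\ell}{R_i}\le g_i^\ell\le\frac{\alpha T_\ell}{r_i}.\tag{2}$$

Let $\rho_i=b/R_i$. Call flow $i$ *far* if $\rho_i<\gamma$, and *near* otherwise. Let $A_{\rm far}$ be the sum of $r_i^{-2}$ over the far flows. Let $\tau_{-i}$ be the $m$th smallest of the $U_j+R_j$ with $j\ne i$. Then $\tau\le\tau_{-i}$, and $\tau_{-i}$ is independent of $U_i$ given the past.

**Lemma 9.** *Suppose Assumptions 1 and 3 hold and $b>0$. Let $s=b/(\gamma\lambda)$. Let $\nu>0$ and $D\ge0$ be constants such that at every event, for every far flow $i$,*

$$\mathbb P(U_i\le b\mid\mathcal F_\ell)\ge\nu\rho_i,\qquad\mathbb E\big[(\tau_{-i}-s)^+\mid\mathcal F_\ell\big]\le D.$$

*Then, with $\eta=(1-\beta^2)\nu$,*

$$\mathrm{idle}(B)\le\frac{\lambda D}{\nu b}+\frac\gamma{2\beta}\left(\gamma+\frac3\eta\right)\frac{\sqrt{A_{\rm far}}}{bA}.$$

*Proof.* All sums over $i$ in this proof are over far flows. Write $y_i^\ell=w_i^\ell/r_i$ and $\|y\|=\big(\sum_i\rho_iy_i^2\big)^{1/2}$.

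**Step 1: one event.** Near flows contribute at most zero to $Z_\ell$. For a far flow, let $\zeta_i=\mathbf 1\{U_i\le s\}$, so that

$$\xi_i^\ell\le\zeta_i+\mathbf 1\{s<U_i\le\tau_{-i}\}.$$

Condition on $\mathcal F_\ell$. The $\zeta_i$ are independent, with means $\bar\zeta_i\le\lambda s/R_i=\rho_i/\gamma$. Therefore

$$Z_\ell\le\gamma\sum_iy_i^\ell(\zeta_i-\bar\zeta_i)+\gamma\sum_iy_i^\ell\,\mathbf 1\{s<U_i\le\tau_{-i}\}.$$

The first term has mean zero and variance at most $\gamma\|y^\ell\|^2$. Its expected positive part is half its expected absolute value, and so is at most $\frac12\sqrt\gamma\,\|y^\ell\|$. By the density bound, each indicator in the second term has mean at most $\lambda D/R_i$. Hence

$$\mathbb EZ_\ell^+\le\frac{\sqrt\gamma}2\,\mathbb E\|y^\ell\|+\gamma\lambda D\sum_i\frac{\mathbb Ey_i^\ell}{R_i}.\tag{3}$$

**Step 2: unrolling the windows.** Set $T_{-1}=CR_n^2/\alpha$, so that $w_i^0\le CR_i\le\alpha T_{-1}/r_i$. Let $h_i^{j,\ell}=\prod_{t=j}^{\ell-1}(1-\gamma\xi_i^t)$. Iterating (2) gives

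$$y_i^\ell\le\frac\alpha{r_i^2}\sum_{j=0}^\ell T_{j-1}\,h_i^{j,\ell}.\tag{4}$$

Since $\tau\ge R_1>b$, a far flow is hit with conditional probability at least $\nu\rho_i$ at each event. So

$$\mathbb E\big[h_i^{j,\ell}\mid\mathcal F_j\big]\le(1-\gamma\nu\rho_i)^{\ell-j},\qquad\mathbb E\big[(h_i^{j,\ell})^2\mid\mathcal F_j\big]\le e^{-\eta\rho_i(\ell-j)}.\tag{5}$$

Note that $T_{j-1}$ is $\mathcal F_j$-measurable. Write $\mathcal T_N'=\mathcal T_N+T_{-1}$.

**Step 3: the second term of (3).** By (4), (5) and a geometric sum,

$$\sum_{\ell<N}\mathbb Ey_i^\ell\le\frac{\alpha\,\mathcal T_N'}{r_i^2\,\gamma\nu\rho_i}.$$

Since $\rho_iR_i=b$, the second term of (3), summed over $\ell<N$, is at most

$$\alpha A_{\rm far}\,\mathcal T_N'\,\frac{\lambda D}{\nu b}.\tag{6}$$

**Step 4: the first term of (3).** Apply the triangle inequality for $\|\cdot\|$ to the sum over $j$ in (4). Then apply Jensen's inequality given $\mathcal F_j$, together with (5):

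$$\mathbb E\|y^\ell\|\le\alpha\sum_{j=0}^\ell\mathbb ET_{j-1}\left(\sum_i\frac{\rho_i}{r_i^4}\,e^{-\eta\rho_i(\ell-j)}\right)^{1/2}.$$

A far flow has $r_i=R_i-b>\beta R_i$, so $r_i^{-2}\le\rho_i^2/(\beta b)^2$. The square root is therefore at most $\sqrt{A_{\rm far}}\,f(\ell-j)/(\beta b)$, where

$$f(x)=\max_{0\le\rho\le\gamma}\rho^{3/2}e^{-\eta\rho x/2}.$$

The function $f$ does not depend on the RTTs, and it is decreasing. Let $x_0=3/(\eta\gamma)$. Then $f(x)=\gamma^{3/2}e^{-\eta\gamma x/2}$ for $x\le x_0$, and $f(x)=(3/(e\eta x))^{3/2}$ for $x\ge x_0$. Thus

$$\sum_{x=0}^\infty f(x)\le f(0)+\int_0^\infty f(x)\,dx=\gamma^{3/2}+\big(2+4e^{-3/2}\big)\frac{\sqrt\gamma}\eta\le\sqrt\gamma\left(\gamma+\frac3\eta\right).$$

So the first term of (3), summed over $\ell<N$, is at most

$$\alpha\,\mathcal T_N'\,\frac\gamma{2\beta}\left(\gamma+\frac3\eta\right)\frac{\sqrt{A_{\rm far}}}b.\tag{7}$$

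By Lemma 1, $\alpha A\,\mathcal I_N$ is at most the sum of (6) and (7). Divide by $\alpha A\,\mathcal T_N$, use $A_{\rm far}\le A$, and let $N\to\infty$. ∎

**Proof of Theorem 2.** For Reno we may take $m=\lambda=\nu=1$, which gives $s=2b$ and $\eta=3/4$. The near flows are those with $r_j\le b$. Suppose there are $k\ge1$ of them. Lemma 9 gives

$$\mathrm{idle}(B)\le\frac Db+\frac94\cdot\frac{\sqrt{A_{\rm far}}}{bA}.$$

We have $A=A_{\rm far}+H/b^2\ge2\sqrt{A_{\rm far}H}/b$, so the second term is at most $9/(8\sqrt H)$.

We bound $\mathbb E(\tau_{-i}-2b)^+$ for a far flow $i$ in two ways.

- Every near flow has $R_j\le2b$. So $(\tau_{-i}-2b)^+$ is at most the smallest $U_j$ among the near flows, whose mean is at most $2b/(k+1)$.
- We have $\tau_{-i}\le U_1+R_1$, which is uniform on $[R_1,2R_1]$. This interval contains $2b$, so the mean is at most $(2R_1-2b)^2/(2R_1)\le2r_1^2/b$.

Since $H\le kb^2/r_1^2$, we may take

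$$\frac Db=2\min\left(\frac1k,\frac{r_1^2}{b^2}\right)\le\frac{2r_1}{b\sqrt k}\le\frac2{\sqrt H}.$$

The two terms add to less than $4/\sqrt H$. ∎

**Proof of Theorem 7, part 1.** We prove the version for Assumption 3, where $\kappa=\gamma\lambda<1$. It contains the version for Assumption 2. Taking $c\ge2$, we may assume that $k\ge2m$.

A far flow has $\lambda_0\rho_i<1$, so $\mathbb P(U_i\le b\mid\mathcal F_\ell)\ge1-e^{-\lambda_0\rho_i}\ge\lambda_0\rho_i/2$. Take $\nu=\lambda_0/2$.

The condition $b\ge\theta r_k$ is equivalent to $R_k\le b/\kappa=s$. Choose $k-1$ of the first $k$ flows, all different from $i$. Then $(\tau_{-i}-s)^+$ is at most the $m$th smallest of their $U_j$. These $U_j$ are stochastically dominated by independent exponential variables of mean $s/\lambda_0$. The $m$th smallest of those has mean

$$\frac s{\lambda_0}\sum_{j=1}^m\frac1{k-j}\le\frac{2ms}{\lambda_0k}.$$

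So we may take $D/b=2m/(\kappa\lambda_0k)$. Finally, $A\ge k/r_k^2$, and therefore

$$\frac{\sqrt{A_{\rm far}}}{bA}\le\frac1{b\sqrt A}\le\frac1{\theta\sqrt k}.$$

Substituting into Lemma 9 completes the proof. ∎

## Appendix B: Proofs of the lower bounds

Let $G_i=\mathbb E\sum_{\ell<N}g_i^\ell$. By (2),

$$\frac{\alpha\mathcal T_N}{R_i}\le G_i\le\frac{\alpha\mathcal T_N}{r_i}.\tag{8}$$

Below, $O(1)$ denotes a quantity bounded uniformly in $N$.

**Lemma 10.** *Under Assumptions 1 and 2,*

$$\alpha A\,\mathcal I_N\ge\sum_i\frac{G_i}{r_i}\,\phi_i-O(1),\qquad\text{where}\quad\phi_i=1-\frac b{\gamma\min(R_i,\alpha R_1)}.$$

*Proof.* The hits at an event are independent of the past. Let $\pi_i$ be the probability that flow $i$ is hit. Since $\tau\ge R_1$, we have $\pi_iR_i\ge\min(R_i,\alpha R_1)$.

Sum (2) over $\ell<N$ and take expectations. Windows stay in $[0,CR_i]$, so

$$\gamma\pi_i\sum_{\ell<N}\mathbb Ew_i^\ell=G_i+O(1).$$

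By Lemma 1,

$$\alpha A\,\mathcal I_N\ge\sum_{\ell<N}\mathbb EZ_\ell=\sum_i\frac{G_i}{r_i}\left(1-\frac b{\gamma\pi_iR_i}\right)+O(1).$$

The factor in parentheses is at least $\phi_i$. ∎

**Proof of Theorem 7, part 2, and of Theorem 3.** Since $\alpha\le1$, every $\phi_i$ equals

$$1-\frac b{\kappa R_1}=\frac{r_1}{R_1}\left(1-\frac b{\theta r_1}\right)>0.$$

By (8) and $r_i/R_i\ge r_1/R_1$, we have $\sum_iG_i/r_i\ge\alpha A\,\mathcal T_N\,r_1/R_1$. Lemma 10 now gives

$$\liminf_{N\to\infty}\frac{\mathcal I_N}{\mathcal T_N}\ge\left(\frac{r_1}{R_1}\right)^2\left(1-\frac b{\theta r_1}\right).$$

Finally, $b<\theta r_1$ implies $r_1/R_1>1-\kappa$. Theorem 3 is the case $\alpha=1$, $\beta=1/2$. ∎

**Proof of Theorem 8.** Here $\alpha>1$. Let

$$\sigma(b)=\frac1A\sum_{i:\ r_i\ge\alpha b}r_i^{-2}.$$

If $r_i\ge\alpha b$, then $\phi_i\ge1-1/\kappa$ and $R_i\le2r_i$, so (8) gives $G_i/r_i\ge\alpha\mathcal T_N/(2r_i^2)$. Every other flow has $\phi_i\ge1-1/\gamma=-\beta/\gamma$ and $G_i/r_i\le\alpha\mathcal T_N/r_i^2$. By Lemma 10,

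$$\liminf_{N\to\infty}\frac{\mathcal I_N}{\mathcal T_N}\ge\frac12\left(1-\frac1\kappa\right)\sigma(b)-\frac\beta\gamma\big(1-\sigma(b)\big).$$

So there is a $\sigma_0\in(0,1)$, depending only on $\alpha$ and $\beta$, such that $\sigma(b)\ge\sigma_0$ implies $\mathrm{idle}(B)\ge\delta_0$. Note that $\sigma$ is nonincreasing in $b$.

For part 1, the $k$ nearby flows contribute a fixed amount to $A$, so $\sigma(r'/\alpha)\to1$ as $n\to\infty$.

For part 2, choose units with $\mathrm{RTT}=1$, and fix $a$ with $\sigma_0<2a<1$. Before sorting, the variables $X_i=r_i^{-2}$ are independent, with $\mathbb P(X_i>x)=1/x$ for $x\ge1$. The truncated sum $S(y)=\sum_iX_i\mathbf 1\{X_i\le y\}$ has mean $n\ln y$ and variance at most $ny$. By Chebyshev's inequality,

$$\frac{S(n^{2a})}{n\ln n}\to2a\qquad\text{and}\qquad\frac{S(n\ln n)}{n\ln n}\to1$$

in probability. Also $A=S(n\ln n)$ with probability at least $1-1/\ln n$. Hence $\sigma(n^{-a}/\alpha)=S(n^{2a})/A\to2a>\sigma_0$ in probability. ∎

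## Appendix C: Proof of Theorem 5

If $b\ge r_n$, then $b/R_i\ge1/2$ for every $i$. So $Z_\ell\le0$ at every event, and the link is always full.

Now let $b<r_n$. If all RTTs are equal, Theorem 3 applies. Otherwise $R_1<R_n$. Call an event *sparing* if

$$U_i\le R_1\ \text{ for all }i<n,\qquad U_1<\frac{R_n-R_1}2,\qquad U_n>\frac{R_n+R_1}2.$$

This has positive probability. In a sparing event $R_1\le\tau\le U_1+R_1<U_n$, so every flow except flow $n$ is hit.

Let $V=\sum_{i<n}w_i/R_i=C-w_n/R_n$, measured just before an event. A sparing event lowers $\sum_iw_i/R_i$ by $V/2$. While this sum recovers, it grows at rate at most $A$, and its term $w_n/R_n$ grows at rate at least $R_n^{-2}$. Flow $n$ therefore gains at least a fraction $\varepsilon=1/(AR_n^2)$ of the released amount. After $L$ consecutive sparing events, $V\le(1-\varepsilon/2)^LC$, whatever the starting state.

Suppose the next event has $U_i\le R_1$ for all $i$, so that every flow is hit. Just after it,

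$$\frac1C\sum_i\frac{w_i}{r_i}\le\frac{R_n}{2r_n}+(1-\varepsilon/2)^L\,\frac{R_1}{2r_1}.$$

Since $R_n<2r_n$, we can fix $L$ so that the right side is a constant less than one. Each block of $L+1$ events follows this pattern with a fixed positive probability. By Lemma 1, $\mathcal I_N$ then grows at least linearly in $N$. Since $T_\ell\le C/\sum_iR_i^{-2}$, we conclude that $\liminf\mathcal I_N/\mathcal T_N>0$. ∎
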